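# A Short Proof of the Optimality Conditions of Bergounioux and Tiba for Constrained Convex Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bergounioux and Tiba obtained necessary and sufficient optimality conditions for linear parabolic control problems with a continuous convex cost and convex mixed constraints. Their qualification condition is that the residual of the state equation maps a bounded part of the constraint set onto a neighbourhood of zero. We prove their theorem by separating the origin from one convex set. The separating functional gives both the subgradient of the cost and the multiplier of the state equation, with no approximation, duality theorem or subdifferential calculus. The same argument covers their weaker qualification condition. As a complement, we identify the multiplier that their penalization selects under the stronger condition.

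**Keywords:** Convex Optimal Control, Mixed Constraints, Lagrange Multiplier, Separation

**AMS subject classification.** 49K27, 49K20, 90C25

## 1 Formulation of the Problem

All spaces are real. We are given Hilbert spaces $V\subset H\subset V'$ with dense and compact injections, a Hilbert space $U$, an operator $B\in\mathcal L(U,V')$, and data $f\in L^2(0,T;V')$, $x^o\in H$. The operators $A(t)\in\mathcal L(V,V')$ are such that, for each $v\in V$, the map $t\mapsto A(t)v$ is measurable and

$$\|A(t)v\|_{V'}\le c\|v\|_V,\qquad \langle A(t)v,v\rangle+\alpha\|v\|_H^2\ge\beta\|v\|_V^2,$$

with constants $c$, $\alpha$ and $\beta>0$. Put $\mathcal X=L^2(0,T;V)\cap W^{1,2}(0,T;V')$. Let $D\subset\mathcal X\times L^2(0,T;U)$ be a convex set of pairs $z=[x,u]$, all satisfying $x(0)=x^o$. The residual of the state equation is the affine map

$$\mathcal Tz=x'+Ax-Bu-f\in L^2(0,T;V').$$

For continuous convex functions $L:L^2(0,T;H\times U)\to\mathbb R$ and $l:H\to\mathbb R$, the control problem is

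$$(P)\qquad \text{Min}\ \{\,L(x,u)+l(x(T))\ \mid\ z=[x,u]\in D,\ \mathcal Tz=0\,\}.$$

A pair $z\in D$ with $\mathcal Tz=0$ is called feasible. Bergounioux and Tiba [3] also suppose that $D$ is closed and $L$ is coercive in $u$. We shall need neither assumption.

Let $W$ be a linear subspace of $L^2(0,T;V')$ with a norm of its own, and consider the condition

$$(\mathcal H_W)\qquad\begin{aligned}&\text{there are }\rho>0\text{ and }\mathcal M\subset D,\text{ bounded in }\mathcal C([0,T];H)\times L^2(0,T;U),\\&\text{such that }\{\xi\in W\mid\|\xi\|_W<\rho\}\subset\mathcal T(\mathcal M).\end{aligned}$$

For $W=L^2(0,T;V')$, whose dual is $L^2(0,T;V)$, this is the hypothesis $(\mathcal H)$ of the main theorem of [3], Theorem 2.1 there. The weaker hypothesis $(\mathcal H')$ of their Theorem 3.1 is the case of a Banach space $W$, continuously and densely embedded. Both theorems are proved below, under the same numbers.

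The proofs rely on two textbook results. The second is already needed to state the theorems.

**(A) Separation.** *If a convex subset $C$ of a normed space has nonempty interior and $0\notin C$, then some continuous linear functional is positive on $\operatorname{int}C$ and nonnegative on $C$.* This is Brezis [5], Lemma 1.3, applied to $\operatorname{int}C$, which is dense in $C$.

**(B) Linear evolution equations** (Dautray and Lions [6], Ch. XVIII). *We have $\mathcal X\subset\mathcal C([0,T];H)$ and, for $y,p\in\mathcal X$,*

$$\int_0^T\big(\langle y',p\rangle+\langle p',y\rangle\big)\,dt=(y(T),p(T))_H-(y(0),p(0))_H.$$

*For $w_1\in L^2(0,T;H)$ and $w\in H$, there is a unique $p^*\in\mathcal X$ with*

$$-(p^*)'+A^*p^*=w_1,\qquad p^*(T)=w.\tag{1.1}$$

The proof in [3] regularizes the cost and penalizes the state equation. It shows that the penalized solutions converge strongly and derives their optimality system. It then bounds the approximate gradients and multipliers, and passes to the limit using weak compactness and the demiclosedness of maximal monotone operators. The hypothesis $(\mathcal H)$ is compared there with the condition of Zowe and Kurcyusz [10].

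The closest later work we know of is by Azé and Bolintinéanu [2]. According to its abstract, on which we rely, it derives optimality systems for constrained convex parabolic problems from a perturbation and the theory of convex duality.

Convex analysis (Rockafellar [9]; Aragón Artacho, Borwein, Martín-Márquez and Yao [1], §2.3) offers two standard routes to the theorem. In the first, one perturbs the state equation and obtains the multiplier as a subgradient of the value function, which takes one separation. The sum and chain rules must then be applied to the Lagrangian, and they rest on a second separation. In the other route, one applies the sum rule of [1], Theorem 2.32, to the whole problem. Since the indicator function of the state equation has no point of continuity, this calls for the version of the rule that depends on Baire's theorem.

Our proof has a single step of this kind. We treat the argument of the cost as a variable independent of $[x,u]$, and separate once in the enlarged space. The subgradient inclusion and the variational inequality then come from two substitutions in one inequality. The ingredients are classical: separation in the space of values of the constraints and the cost is the method of Luenberger [7], Ch. 8, and the duplication of a variable underlies Fenchel–Rockafellar duality (see [9], and [1], Remark 2.34). We claim no new principle of convex analysis. The contribution is the choice of a convex set for which (A) alone produces all the multipliers.

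## 2 The Optimality System

On the Hilbert space $E=L^2(0,T;H)\times L^2(0,T;U)\times H$, define the continuous convex function

$$F(y,v,h)=L(y,v)+l(h).$$

For $z=[x,u]$, put $\Lambda z=[x,u,x(T)]\in E$. The cost of $z$ is $F(\Lambda z)$, and under $(\mathcal H_W)$ the set $\Lambda(\mathcal M)$ is bounded in $E$. We write $D_W=\{z\in D\mid\mathcal Tz\in W\}$. Throughout, $z^*=[x^*,u^*]$ is a feasible pair and $e^*=\Lambda z^*$.

**Proposition 2.1** *If $(\mathcal H_W)$ holds and $z^*$ is optimal, there exist $\omega\in E$ and $r^*\in W'$ such that*

$$F(e)-F(e^*)+(\omega,\Lambda z-e)_E+\langle\mathcal Tz,r^*\rangle_{W\times W'}\ge0\qquad\forall z\in D_W,\ \forall e\in E.\tag{2.1}$$

*Proof.-* The set

$$C=\{\,[\Lambda z-e,\ \mathcal Tz,\ \tau]\ \mid\ z\in D_W,\ e\in E,\ \tau>F(e)-F(e^*)\,\}\subset E\times W\times\mathbb R$$

is convex, because $D_W$ and $F$ are convex and $\Lambda$, $\mathcal T$ are affine. It does not contain $0$, because no feasible pair costs less than $z^*$.

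We check that $[0,0,2]\in\operatorname{int}C$. Choose $\delta>0$ such that $F(e)-F(e^*)<1$ whenever $\|e-e^*\|_E<2\delta$. Then choose $s\in\,]0,1]$ such that $s\|\Lambda m-e^*\|_E<\delta$ for all $m\in\mathcal M$. Let $\|\eta\|_E<\delta$, $\|\xi\|_W<s\rho$ and $\tau>1$. Take $m\in\mathcal M$ with $\mathcal Tm=\xi/s$, and put

$$z=z^*+s(m-z^*),\qquad e=\Lambda z-\eta.$$

Then $z\in D$, $\mathcal Tz=\xi$ and $\|e-e^*\|_E<2\delta$. Hence $[\eta,\xi,\tau]\in C$.

By (A), some continuous linear functional is nonnegative on $C$ and positive at $[0,0,2]$. After multiplication by a positive number, it has the form

$$[\eta,\xi,\tau]\mapsto(\omega,\eta)_E+\langle\xi,r^*\rangle_{W\times W'}+\tau.$$

Letting $\tau$ decrease to $F(e)-F(e^*)$ gives (2.1). $\square$

Write $\omega=[w_1,w_2,w]$. The choice $z=z^*$ in (2.1) says that $\omega\in\partial F(e^*)$. Since $L$ and $l$ act on separate variables of $F$, this is the same as

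$$[w_1,w_2]\in\partial L(x^*,u^*),\qquad w\in\partial l(x^*(T)).\tag{2.2}$$

The choice $e=e^*$ gives

$$(\omega,e^*-\Lambda z)_E-\langle\mathcal Tz,r^*\rangle_{W\times W'}\le0\qquad\forall z\in D_W.\tag{2.3}$$

Up to an integration by parts, these are the optimality conditions. We denote by $B^*:V\to U$ the transpose of $B$.

**Theorem 2.1** (Bergounioux and Tiba) *Assume $(\mathcal H)$ and let $[x^*,u^*]$ be optimal for $(P)$. There exist $w_1,w_2,w$ satisfying (2.2) and $r^*\in L^2(0,T;V)$ such that, with $p^*$ given by (1.1),*

$$\int_0^T\langle(x^*-x)'+A(x^*-x),\,p^*+r^*\rangle\,dt+\int_0^T(w_2-B^*r^*,\,u^*-u)_U\,dt\le0\tag{2.4}$$

*for every $[x,u]\in D$. In particular,*

$$\int_0^T\langle(x^*-x)'+A(x^*-x),\,p^*+r^*\rangle\,dt\le0\qquad\text{if }[x,u^*]\in D,\tag{2.5}$$

$$\int_0^T(w_2-B^*r^*,\,u^*-u)_U\,dt\le0\qquad\text{if }[x^*,u]\in D.\tag{2.6}$$

*Conversely, a feasible pair $[x^*,u^*]$ is optimal if (1.1), (2.2) and (2.4) hold for some $w_1,w_2,w$, $p^*\in\mathcal X$ and $r^*\in L^2(0,T;V)$.*

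*Proof.-* Take $W=L^2(0,T;V')$, so that $D_W=D$. Let $z=[x,u]\in D$ and $y=x^*-x$. As $y(0)=0$, (B) gives

$$\int_0^T\langle y'+Ay,p^*\rangle\,dt=\int_0^T(w_1,y)_H\,dt+(w,y(T))_H.$$

As $\mathcal Tz^*=0$, we also have $y'+Ay-B(u^*-u)=-\mathcal Tz$. Therefore (2.3) and (2.4) have the same left-hand side.

If $z^*$ is optimal, Proposition 2.1 yields (2.2) and (2.3), hence (2.4). The cases $u=u^*$ and $x=x^*$ are (2.5) and (2.6).

Conversely, (2.2) and (2.3) give, for every feasible $z$,

$$F(\Lambda z)-F(e^*)\ge(\omega,\Lambda z-e^*)_E\ge0.\qquad\square$$

**Remark 2.1** *Relations (2.5) and (2.6) are (2.19) and (2.20) of [3], and (2.4) is their sum. The term $B^*r^*$ is printed there as $B^*J^{-1}(r^*)$, where $J:V\to V'$ is the Riesz isomorphism. The sufficiency proof in [3] evaluates its product with $u^*-u$ as $\langle B(u^*-u),r^*\rangle$, in agreement with our notation.*

**Remark 2.2** *We did not use the subdifferentiability of $L$ and $l$. It comes out of the same separation as $r^*$.*

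## 3 Some Applications

### 3.1 The Weaker Qualification Condition

Since Proposition 2.1 holds for any $W$, it also gives the second theorem of [3]. Neither the completeness nor the density of $W$ is required.

**Theorem 3.1** *Assume $(\mathcal H_W)$. A feasible pair $[x^*,u^*]$ is optimal if and only if there exist $w_1,w_2,w$ satisfying (2.2) and $r^*\in W'$ such that, with $p^*$ given by (1.1),*

$$\int_0^T(w_2,u^*-u)_U\,dt+\int_0^T\langle(x^*-x)'+A(x^*-x),p^*\rangle\,dt-\langle\mathcal Tz,r^*\rangle_{W\times W'}\le0\tag{3.1}$$

*for every $z=[x,u]\in D$ with $\mathcal Tz\in W$.*

*Proof.-* The integration by parts above shows that (3.1) is (2.3). Necessity follows from Proposition 2.1, and sufficiency from the last line of the proof of Theorem 2.1. $\square$

### 3.2 The Multiplier Selected by Penalization

In [3], the elements $w_1,w_2,w,r^*$ of Theorem 2.1 are introduced as weak limits, along a subsequence, of quantities attached to a penalized problem. We show that our theorem applies to these particular elements too. Nothing above depends on this subsection.

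Assume $(\mathcal H)$ and let $z^*$ be optimal. Put $Y=E\times L^2(0,T;V')$ and, for $q=[z,e]\in D\times E$, let $G(q)=[\Lambda z-e,\mathcal Tz]\in Y$. Then (2.1) says that $[\omega,Jr^*]$ belongs to

$$N=\{\mu\in Y\mid F(e)+(\mu,G(q))_Y\ge F(e^*)\ \ \forall q=[z,e]\in D\times E\}.$$

This set is closed and convex, and it is nonempty by Proposition 2.1. It therefore has a unique element $\mu^o$ of least norm.

The penalized problem of [3] is

$$(P_\varepsilon)\qquad\underset{z\in D}{\text{Min}}\ \Big\{F_\varepsilon(\Lambda z)+\frac12\|u-u^*\|^2_{L^2(0,T;U)}+\frac1{2\varepsilon}\|\mathcal Tz\|^2_{L^2(0,T;V')}\Big\},$$

where

$$F_\varepsilon(a)=\min_{e\in E}\Big\{F(e)+\frac1{2\varepsilon}\|a-e\|_E^2\Big\}$$

is the sum of the Moreau–Yosida regularizations $L_\varepsilon$ and $l_\varepsilon$. By Moreau [8], the last minimum is attained at a unique point $e$, and $\nabla F_\varepsilon(a)=(a-e)/\varepsilon$. The next statement is modelled on the convergence of the Yosida approximations of a maximal monotone operator to its minimal section (Brezis [4], Ch. II).

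**Proposition 3.1** *Assume $(\mathcal H)$ and let $z^*$ be optimal. Suppose that $z_\varepsilon=[x_\varepsilon,u_\varepsilon]$ solves $(P_\varepsilon)$ for each $\varepsilon>0$, and put $r_\varepsilon=\varepsilon^{-1}J^{-1}\mathcal Tz_\varepsilon$. Then, as $\varepsilon\to0$,*

$$\mu_\varepsilon:=[\nabla L_\varepsilon(x_\varepsilon,u_\varepsilon),\ \nabla l_\varepsilon(x_\varepsilon(T)),\ Jr_\varepsilon]\to\mu^o\quad\text{strongly in }Y.$$

*Proof.-* Let $e_\varepsilon$ realize the minimum defining $F_\varepsilon(\Lambda z_\varepsilon)$. Put $q_\varepsilon=[z_\varepsilon,e_\varepsilon]$, $q^*=[z^*,e^*]$ and $\Phi(q)=F(e)+\frac12\|u-u^*\|^2$. Then $G(q_\varepsilon)=\varepsilon\mu_\varepsilon$, and $q_\varepsilon$ minimizes $\Phi+\|G\|_Y^2/(2\varepsilon)$ on $D\times E$.

Let $q\in D\times E$. Comparing $q_\varepsilon$ with $q_\varepsilon+s(q-q_\varepsilon)$, using the convexity of $\Phi$, dividing by $s$ and letting $s\downarrow0$, we get

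$$\Phi(q_\varepsilon)+\varepsilon\|\mu_\varepsilon\|_Y^2\le\Phi(q)+(\mu_\varepsilon,G(q))_Y.$$

Since $\mu^o\in N$, we have $\Phi(q_\varepsilon)\ge F(e_\varepsilon)\ge F(e^*)-\varepsilon(\mu^o,\mu_\varepsilon)_Y$. Thus

$$F(e^*)+\varepsilon(\mu_\varepsilon-\mu^o,\mu_\varepsilon)_Y\le\Phi(q)+(\mu_\varepsilon,G(q))_Y.\tag{3.2}$$

For $q=q^*$ this reads $(\mu_\varepsilon-\mu^o,\mu_\varepsilon)_Y\le0$, so $\|\mu_\varepsilon\|_Y\le\|\mu^o\|_Y$.

Let $\mu$ be a weak limit of $\mu_\varepsilon$ along a sequence $\varepsilon\to0$. By (3.2), $F(e^*)\le\Phi(q)+(\mu,G(q))_Y$ on $D\times E$. At the point $q^*+s(q-q^*)$, with $0<s\le1$, this implies

$$0\le F(e)-F(e^*)+\frac s2\|u-u^*\|^2+(\mu,G(q))_Y.$$

Letting $s\downarrow0$ shows that $\mu\in N$. As $\|\mu\|_Y\le\|\mu^o\|_Y$, we get $\mu=\mu^o$. The whole family therefore converges weakly to $\mu^o$, and the bound $\|\mu_\varepsilon\|_Y\le\|\mu^o\|_Y$ makes the convergence strong. $\square$

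**Remark 3.1** *Relations (2.2)–(2.6) were deduced from (2.1) alone, so they hold for every $[\omega,Jr^*]\in N$. In particular they hold for $\mu^o$, and hence for the limits used in Theorem 2.1 of [3].*
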